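\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\data}{\mathcal{D}}

\begin{document}

\begin{frontmatter}

\title{A short proof that local equivariant algorithms solve only 2-Helly coset templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasota proved that a coset template is 2-Helly whenever its Constraint Satisfaction Problem (CSP) is solved by a local equivariant algorithm. We give a simpler, self-contained proof of this theorem, for the same templates and the same algorithms. The hard instances are rectangular grids with prescribed boundary values, assembled directly from a counterexample to the 2-Helly property. Their unsolvability follows by multiplying the cells in reading order. The proof needs no almost-direct products, no commutative quotient and no isoperimetric estimate.
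\end{abstract}

\end{frontmatter}

\section{Introduction}

In a \emph{constraint satisfaction problem} one looks for an assignment of values to variables that meets a given list of constraints. The available values and relations form a finite structure $T$, the \emph{template}, and the problem is denoted CSP($T$)~\cite{FV98}. This note concerns \emph{coset templates}, whose values are elements of finite groups and whose relations are cosets. Linear equations over a finite field are the basic example, but the groups need not be commutative.

All these problems are solvable in polynomial time~\cite{FV98,BD06}. Lasota~\cite{Las} asked which of them can be solved by an algorithm that is \emph{equivariant}, i.e.~commutes with translating the values of variables by group elements, and \emph{local}, i.e.~handles a bounded amount of data at each stage. His motivating examples are local consistency algorithms and the evaluation of fix-point formulas. He proved that a coset template admitting such an algorithm is \emph{2-Helly}: a partial solution extends to a solution as soon as its restrictions to at most two variables do. This property is equivalent to having a majority polymorphism~\cite{FV98}.

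Our contribution is a simpler proof of that result (Theorem~\ref{thm:main}). The proof in~\cite{Las} reduces a counterexample to the 2-Helly property to three variables, extracts from it an almost-direct product of three groups, and shows that a suitable quotient of this product is commutative. Copies of the product are then placed on a torus. Commutativity gives unsolvability of the twisted torus, and an isoperimetric estimate shows that the algorithm overlooks the twist.

We use a rectangle with prescribed boundary values instead. The two products that must be compared then list their common factors \emph{in the same order}, so nothing has to commute. The algebraic preparation becomes unnecessary, and the counterexample itself, of any arity, serves as the building block. We also keep the twist on the top boundary, in a unary constraint. Counting rows and columns then replaces the isoperimetric estimate, and no pp-definable constraints have to be simulated. In particular, Lemmas~2.5, 2.6 and~3.4 and Fact~5.3 of~\cite{Las} are dispensed with, as is the construction of the almost-direct product. No outside result is used.

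We know of no proof other than~\cite{Las} that covers all local equivariant algorithms. For particular algorithms the conclusion also follows from universal algebra: see Dalmau and Larose~\cite{DL08} for local consistency, and additionally~\cite{ABD09,BK14} for fix-point logics. That route depends on tame congruence theory. Later lower bounds involving coset constraints~\cite{BG17,LP24} address algorithms based on linear equations over the integers.

Several ingredients of our proof are inherited. Hiding a single movable twist in a large instance goes back to Tseitin~\cite{Tse68} and to Cai, F\"urer and Immerman~\cite{CFI92}. The induction over stages, in which bounded support restores a bound that has just been multiplied by a constant, comes from Boja\'nczyk, Klin, Lasota and Toru\'nczyk~\cite{BKLT13}, as adapted in~\cite{Las}; see~\cite{Boj} for an exposition with square tiles. Away from the boundary, our copies are glued in the same pattern as the triangles in~\cite{Las}. Avoiding a small set along free rows and columns is the standard argument for the tree-width of grids~\cite[Chapter~12]{Die}.

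\section{Preliminaries}

Sections~2--4 recall the setting of~\cite{Las}.

\subsection{Constraint satisfaction problems}

Fix a finite relational structure $T$. An \emph{instance} $I$ has finitely many elements and finitely many \emph{constraints} $R(a_1,\ldots,a_k)$, where $R$ is a $k$-ary relation of $T$ and $a_1,\ldots,a_k\in I$. A \emph{solution} is a map $h:I\to T$ with $(h(a_1),\ldots,h(a_k))\in R$ for each of these constraints, and CSP($T$) is the problem of deciding whether one exists. The \emph{restriction} of $I$ to $S\subseteq I$ keeps the elements of $S$ and the constraints that involve no other elements. Solutions of restrictions are called \emph{partial solutions} of $I$.

\subsection{2-Helly templates}

\begin{definition}
The template $T$ is \emph{2-Helly} if, in every instance, a partial solution extends to a solution whenever all its restrictions to at most two elements do.
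\end{definition}

\section{Coset templates}

The identity of every group is denoted by $1$.

\begin{definition}
We call $T$ a \emph{coset template} if its carrier is a disjoint union of groups, the \emph{carrier groups}, and:
\begin{itemize}
\item each relation $R$ of $T$ is a right coset of a subgroup of some product $G_1\times\dots\times G_k$ of carrier groups;
\item all \emph{translates} $R\pi$ of such a relation, for $\pi\in G_1\times\dots\times G_k$, are relations of $T$;
\item all singletons are unary relations of $T$.
\end{itemize}
\end{definition}

A constraint $R(a_1,\ldots,a_k)$ confines each $a_j$ to the carrier group $G_j$. An element confined to two different groups makes the instance unsolvable, and an element occurring in no constraint can be deleted. Neither case matters for the 2-Helly property. As in~\cite{Las}, we therefore assume that each element is confined to exactly one group.

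\subsection{Action of pre-solutions}

A \emph{pre-solution} of $I$ assigns to every element a value in its group. Pre-solutions form a group under pointwise multiplication. For a pre-solution $s$, the instance $I\cdot s$ is obtained by replacing the relation in each constraint $R(a_1,\ldots,a_k)$ with its translate by $(s(a_1),\ldots,s(a_k))$. We call $I$ a \emph{subgroup instance} if the pre-solution $1$ solves it.

\begin{fact}\label{fact:basic}
(1) The solutions of $I\cdot s$ are the products $hs$, where $h$ solves $I$.
(2) The solutions of a subgroup instance $I$ form a group, and $I\cdot s=I$ for each solution $s$.
\end{fact}

\begin{proof}
For (1), note that $\rho\in R$ if and only if $\rho\pi\in R\pi$. For (2), a coset $R$ containing the identity is a subgroup. It is thus closed under products and inverses, and $R\pi=R$ for $\pi\in R$.
\end{proof}

\section{Local equivariant algorithms}\label{sec:alg}

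On input $I$, a deterministic algorithm computes objects $\data_1(I),\ldots,\data_{n(I)}(I)$, one in each \emph{stage}, and the last object determines the answer. The group of pre-solutions is assumed to act on objects. The algorithm is \emph{equivariant} if
\[
n(I\cdot s)=n(I)\quad\text{and}\quad \data_i(I\cdot s)=\data_i(I)\cdot s
\]
for all instances $I$, pre-solutions $s$ and stages $i\le n(I)$.

A pre-solution \emph{fixes} a set $S$ if it equals $1$ on $S$. An equivariant algorithm is \emph{local}, with bound $d$, if each stage $i$ on each input $I$ satisfies either (L0), or both (L1) and (L2):
\begin{itemize}
\item[(L0)] $\data_i(I)$ depends only on the restriction of $I$ to some set $S$ with $|S|\le d$.
\item[(L1)] $\data_i(I)$ depends only on the objects of at most $d$ earlier stages.
\item[(L2)] For some $S\subseteq I$ with $|S|\le d$, all pre-solutions $s$ fixing $S$ satisfy $\data_i(I)\cdot s=\data_i(I)$.
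\end{itemize}
The sets $S$ and the earlier stages may vary with $I$ and $i$.

The words ``depends'' and ``determines'' are left informal in~\cite{Las}. We spell out the sense in which they are used, both there and here. Let $I'$ arise from $I$ by translating the relations of some constraints, and let both runs reach stage $i$. First, if the data on which $\data_i(I)$ depends are the same for $I'$, then $\data_i(I')=\data_i(I)$. Second, if $\data_i(I')=\data_i(I)$ and one of the runs ends at stage $i$, then the two answers coincide. The latter only prevents the answer from being hidden in the decision to halt. Without it, one could solve any CSP by writing ``yes'' and then, on unsolvable inputs only, going on to write ``no''.

\section{From local equivariant algorithms to 2-Helly}

\begin{theorem}[Lasota~\cite{Las}]\label{thm:main}
Every coset template whose CSP is solved by a local equivariant algorithm is 2-Helly.
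\end{theorem}

\begin{proof}
Let $T$ be a coset template that is not 2-Helly, and consider a local equivariant algorithm with bound $d$. We find a solvable and an unsolvable instance that receive the same answer. The three propositions stated on the way are proved in Sections~\ref{sec:block}--\ref{sec:move}.

The first one provides the building block. Given elements $x,y$ and a set $Z$ in an instance, call $(f(x),f(y),f|_Z)$ the \emph{trace} of a solution $f$.

\begin{proposition}\label{prop:block}
There are a subgroup instance $A$, distinct elements $x,y\in A$, a set $Z\subseteq A\setminus\{x,y\}$, and solutions $u,v$ of $A$ with traces of the form
\[
u:\ (\pi,1,\sigma),\qquad v:\ (1,\tau,\sigma),
\]
such that no solution of $A$ has trace $(\pi,1,1)$.
\end{proposition}

A \emph{cell} consists of two copies of $A$ glued along $Z$. We draw it as a square. Its top and left sides are the elements $x,y$ of the first copy, and its bottom and right sides are the corresponding elements $x',y'$ of the second copy (Figure~\ref{fig:grid}). Arrange cells in a rectangle with
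\[
m=d+1\ \text{ rows}\quad\text{and}\quad \ell=d^2+d+1\ \text{ columns},
\]
and identify the touching sides of adjacent cells. This yields a subgroup instance $J$. A solution of $J$ amounts to a pair $(f_{rc},f'_{rc})$ of solutions of $A$ for each row $r$ and column $c$, such that
\begin{equation}\label{eq:glue}
\begin{aligned}
f'_{rc}|_Z&=f_{rc}|_Z,\\
f'_{rc}(x)&=f_{r+1,c}(x) &&\text{for } r<m,\\
f'_{rc}(y)&=f_{r,c+1}(y) &&\text{for } c<\ell.
\end{aligned}
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.68,every node/.style={font=\small}]
\draw (0,0.7) rectangle (1.6,2.3);
\draw[dashed] (0,0.7) -- (1.6,2.3);
\node[fill=white,inner sep=1pt] at (0.8,1.5) {$Z$};
\node[above] at (0.8,2.3) {$x$};
\node[left] at (0,1.5) {$y$};
\node[below] at (0.8,0.7) {$x'$};
\node[right] at (1.6,1.5) {$y'$};
\begin{scope}[xshift=3.3cm]
\draw[gray] (0,0) grid (7,3);
\draw[very thick] (2.5,3) -- (2.5,1.5) -- (7,1.5);
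\node[above] at (2.5,3) {$\pi$};
\node[right] at (7,1.5) {$\tau$};
\node[below] at (2.5,0) {column $p$};
\end{scope}
\end{tikzpicture}
\caption{A cell, and the solution $s_p$ of $J$ from Section~\ref{sec:move}. The horizontal sides crossed by the thick line have value $\pi$, the vertical ones have value $\tau$, and all other sides have value $1$.}
\label{fig:grid}
\end{figure}

The \emph{boundary} consists of the sides lying in just one cell. Let $t_1,\ldots,t_\ell$ be the top sides of the first row. Define $I_0$ by adding to $J$ the constraint $\{1\}(b)$ for every boundary element $b$. For $1\le p\le\ell$, define $I_p$ in the same way, except that $t_p$ receives the constraint $\{\pi\}(t_p)$. The instance $I_0$ is solved by $1$.

\begin{proposition}\label{prop:unsolvable}
None of $I_1,\ldots,I_\ell$ has a solution.
\end{proposition}

\begin{proposition}\label{prop:move}
For every row $k$ and all columns $p,q$ there is a pre-solution $s$ with $I_p\cdot s=I_q$ that fixes every cell lying outside row $k$ and outside columns $p,q$.
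\end{proposition}

By Proposition~\ref{prop:move} and equivariance, the runs on $I_1,\ldots,I_\ell$ have equal length. Put $n=\min(n(I_0),n(I_1))$. Say that a stage $i\le n$ \emph{detects} column $p$ if $\data_i(I_p)\ne\data_i(I_0)$. We show by induction on $i$ that
\begin{equation}\label{eq:detect}
\text{stage $i$ detects at most $d$ columns.}
\end{equation}
Apply locality to stage $i$ of the run on $I_0$. If (L0) holds with a set $S$, then column $p$ can be detected only if $t_p\in S$, and \eqref{eq:detect} follows.

Otherwise, by (L1) and the induction hypothesis, stage $i$ detects at most $d^2$ columns. Let $S$ be given by (L2). For each element of $S$, choose one cell containing it, and mark the row and the column of that cell. As $m>d$, some row $k$ is unmarked. As $\ell>d^2+d$, some column $p$ is neither marked nor detected. Now let $q$ be any unmarked column. The pre-solution $s$ of Proposition~\ref{prop:move} fixes $S$, so
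\[
\data_i(I_q)=\data_i(I_p)\cdot s=\data_i(I_0)\cdot s=\data_i(I_0),
\]
by equivariance, the choice of $p$, and (L2), respectively. Hence only marked columns are detected, which proves~\eqref{eq:detect}.

Since $\ell>d$, we have $\data_n(I_p)=\data_n(I_0)$ for some column $p$. One of these two runs ends at stage $n$, so the solvable instance $I_0$ and the unsolvable instance $I_p$ receive the same answer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}\label{sec:block}

Let a partial solution $h$ of an instance $B$ witness that $T$ is not 2-Helly. Choose a minimal subset $X$ of its domain such that $h|_X$ does not extend to a solution. Then $|X|\ge3$. Pick distinct $x,y\in X$ and put $Z=X\setminus\{x,y\}$. By minimality, $B$ has solutions $f_1$, $f_2$ and $f$ that agree with $h$ on $X\setminus\{x\}$, $X\setminus\{y\}$ and $\{x,y\}$, respectively. Put
\[
A=B\cdot f^{-1},\qquad u=f_1f^{-1},\qquad v=f_2f^{-1}.
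\]
By Fact~\ref{fact:basic}(1), the instance $A$ is solved by $1$, $u$ and $v$. We have $u(y)=1$, $v(x)=1$ and $u|_Z=v|_Z$, so the traces have the required form.

If a solution $w$ of $A$ had trace $(\pi,1,1)$, then $w^{-1}u$ would be a solution of $A$ with trace $(1,1,\sigma)$. The solution $w^{-1}uf$ of $B$ would agree with $f$ on $\{x,y\}$ and with $uf=f_1$ on $Z$. It would thus extend $h|_X$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:unsolvable}}\label{sec:unsolvable}

Suppose that the pairs $(f_{rc},f'_{rc})$ form a solution of $I_p$. Multiply them in reading order:
\[
F=\prod_{r=1}^{m}\prod_{c=1}^{\ell}f_{rc},\qquad
F'=\prod_{r=1}^{m}\prod_{c=1}^{\ell}f'_{rc}.
\]
Both products solve $A$, by Fact~\ref{fact:basic}(2). We compare their traces using~\eqref{eq:glue} and the boundary constraints.
\begin{itemize}
\item At $x$, the first row contributes $\pi$ to $F$, and the last row contributes $1$ to $F'$. For $r<m$, row $r+1$ contributes to $F$ what row $r$ contributes to $F'$. Hence $F(x)=\pi F'(x)$.
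\item At $y$, row $r$ contributes $1\cdot f_{r2}(y)\cdots f_{r\ell}(y)$ to $F$, and $f_{r2}(y)\cdots f_{r\ell}(y)\cdot 1$ to $F'$. Hence $F(y)=F'(y)$.
\item On $Z$, the two products agree factor by factor.
\end{itemize}
So $F(F')^{-1}$ is a solution of $A$ with trace $(\pi,1,1)$, contrary to Proposition~\ref{prop:block}. \qed

\subsection{Proof of Proposition~\ref{prop:move}}\label{sec:move}

If $p=q$, take $s=1$. Otherwise, define $s_p$ by going down column $p$ and then along row $k$ to its right end (Figure~\ref{fig:grid}):
\[
(f_{rc},f'_{rc})=
\begin{cases}
(u,u)&\text{if } c=p \text{ and } r<k,\\
(u,v)&\text{if } c=p \text{ and } r=k,\\
(v,v)&\text{if } c>p \text{ and } r=k,\\
(1,1)&\text{otherwise.}
\end{cases}
\]
The first equation in~\eqref{eq:glue} holds because $u|_Z=v|_Z$. In the second, both sides equal $\pi$ if $c=p$ and $r<k$, and $1$ otherwise. In the third, both sides equal $\tau$ if $r=k$ and $c\ge p$, and $1$ otherwise. Thus $s_p$ solves $J$. Its boundary values are $\pi$ at $t_p$, $\tau$ at the right end of row $k$, and $1$ elsewhere.

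Define $s_q$ likewise, with the same row $k$, and put $s=s_p^{-1}s_q$. This pre-solution fixes every cell outside row $k$ and columns $p,q$. By Fact~\ref{fact:basic}(2), it solves $J$ and $J\cdot s=J$. On the boundary the two values $\tau$ cancel, so $s$ equals $\pi^{-1}$ at $t_p$, $\pi$ at $t_q$, and $1$ elsewhere. It therefore translates the boundary constraints of $I_p$ into those of $I_q$, and $I_p\cdot s=I_q$. \qed

\begin{remark}
For linear equations over $\mathbb{Z}_2$, one may take for $A$ the single equation $x+y+z=0$. A cell then says that its four sides sum to zero, and $I_p$ is a Tseitin system on a grid. Section~\ref{sec:unsolvable} is the usual summation of all its equations, carried out in an order that works in every group. The boundary makes this order available. If the rows were closed into cycles, the factors that a row contributes to $F'(y)$ would be a cyclic shift of those it contributes to $F(y)$, and the two products could differ.
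\end{remark}

\end{document}
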